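# A SHORT PROOF THAT REWEIGHTING AND ERM REACH THE SAME INTERPOLATOR IN WIDE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighting the training samples is a common way to protect minority groups. It is known, however, that a fully-connected network of width $m$ with zero initial output weights, trained to convergence on a reweighted squared loss, ends within $O(m^{-1/4})$ of the network trained by empirical risk minimization (ERM). The existing proof compares each network with its linearization at every step. We give a much shorter proof that uses no second trajectory and no continuity estimate for the Jacobian. A forward-pass bound shows that each gradient step is a kernel step with relative error $O(1/m)$. One induction bounds the total size of the steps, and adding up the steps proves the theorem. The argument improves the rate to $O(1/m)$ and does not need the activation to have a Lipschitz derivative. We then replace one lemma to obtain constants that are independent of the weights, so that the theorem covers every adaptive algorithm that gives each sample infinite total weight.

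## 1 INTRODUCTION

A model with good average accuracy can still fail on a small group of the population. Importance weighting (Shimodaira, 2000) and Group DRO (Sagawa et al., 2020) address this by changing how much each sample contributes to the loss. In overparameterized networks, the effect of the weights tends to fade as training continues (Byrd & Lipton, 2019; Sagawa et al., 2020).

The paper *Understanding Overfitting in Reweighting Algorithms for Worst-Group Performance* (Anonymous, n.d.), which we call UO, explains this through implicit bias. Its main result, Theorem 6, says that two wide networks with the same initialization, one trained with reweighting and one with ERM, eventually agree at any test point up to $O(m^{-1/4})$. The proof first treats linear models. It then bounds the variation of the network's Jacobian, proves convergence again for the network, and couples the network to its linearization, first on the training set and then at the test point.

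In this work we prove the theorem directly. For a kernel model, the predictions on the training set determine the predictions everywhere, because both are linear in the sum of the past updates. For a wide network this remains true up to $O(1/m)$ times the total size of the updates. So *it suffices to bound the total size of the updates*. We do this with a norm on the residual that no choice of weights can increase in the kernel model.

The proof consists of three short lemmas and one induction (Appendices A.1–A.5). Beyond elementary facts, it quotes only the standard bound on the norm of a Gaussian matrix. Section 4 gives an extension that this proof does not rely on.

### 1.1 Related work

**Implicit bias of reweighting.** The theorem of UO also appears in Zhai et al. (2023), where it is proved by the same route. Both papers note that their rate can be improved to $O(m^{-1/2+\epsilon})$. We know of no other proof. The linear case rests on the fact that gradient descent stays in the span of the data (see Gunasekar et al., 2018). Our final step is an approximate form of that argument.

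**Training of wide networks.** The neural tangent kernel (NTK) is due to Jacot et al. (2018). Lee et al. (2019) and Chizat et al. (2019) compare networks with their linearizations uniformly in time, and E et al. (2019) compare two-layer networks with random feature models. We borrow two devices from the study of training loss. Nguyen (2021) avoids Jacobian estimates by following only the last hidden layer and splitting each step into an output-layer part and a feature part. Our Lemma 3 uses that splitting. Oymak & Soltanolkotabi (2019) use a potential that adds the residual norm to the distance traveled, and our induction has this form. What we add is a version of these devices that tolerates changing weights and controls test predictions. The order $1/m$ agrees with the perturbative calculations of Roberts et al. (2021).

**Products of projections.** Güntürk & Thao (2019) prove that projecting onto finitely many subspaces of a Euclidean space, in any order, produces a path of uniformly bounded length. Section 4 uses the hyperplane case, which we reprove for completeness. Passing from projections to their weighted averages by convexity is also known (Reem & Censor, 2026).

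## 2 PRELIMINARIES

Fix training samples $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\mathbb R$ and $x_i$ in the closed unit ball $\mathcal B$ of $\mathbb R^d$. Write $Y=(y_i)_i$ and $g(X)=(g(x_i))_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

### 2.1 The network

We use the network of UO. It has $L\ge1$ hidden layers of widths $d_1=\dots=d_L=m$. With $x^0=x$ and $d_0=d$, it computes
$$h^{l+1}=W^lx^l/\sqrt{d_l}+\beta b^l,\qquad x^{l+1}=\sigma(h^{l+1}),\qquad f(x)=h^{L+1}\in\mathbb R .$$
Initially $W^L=0$, and all other weights and biases are independent standard Gaussians. All layers are trained.

Set $Z^l=(W^l,b^l)$ and $\phi^l=(x^l/\sqrt{d_l},\beta)$. The hidden layers then read
$$\phi^{l+1}=\big(\sigma(Z^l\phi^l)/\sqrt m,\ \beta\big)\qquad(0\le l<L).\tag{1}$$
Let $u$ be the vector of all entries of $Z^0,\dots,Z^{L-1}$, and let $a$ be $Z^L$ minus its initial value. Writing $\phi=\phi^L$, we have
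$$f(x)=f_0+\langle a,\phi(x;u)\rangle,\tag{2}$$
where the constant $f_0$ is $\beta$ times the initial output bias. A subscript $t$ denotes time, and $\phi_t(x)=\phi(x;u_t)$.

Since $a_0=0$, the gradient in $u$ vanishes at initialization. The initial NTK is therefore given by
$$k(x)=\big(\langle\phi_0(x_i),\phi_0(x)\rangle\big)_{i=1}^n,\qquad K=\big(k(x_1),\dots,k(x_n)\big).$$
The limiting Gram matrix of UO (their (36)–(37)) is the $L$-fold iterate $\Theta=\Psi^L(G^0)$, where
$$G^0_{ij}=\langle x_i,x_j\rangle/d+\beta^2,\qquad \Psi(G)=\mathbb E_{z\sim\mathcal N(0,G)}\big[\sigma(z)\sigma(z)^\top\big]+\beta^2\mathbf 1\mathbf 1^\top .$$
Let $\lambda^{\min}$ and $\lambda^{\max}$ be its extreme eigenvalues.

**Assumption 1.** *The activation $\sigma$ is differentiable and Lipschitz, and $\lambda^{\min}>0$.*

This assumption is in force throughout. UO also requires $\sigma'$ to be Lipschitz. We put $\lambda=\lambda^{\min}/2$ and $\Lambda=\lambda^{\min}+\lambda^{\max}$.

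### 2.2 Training with sample weights

At time $t$, a reweighting algorithm chooses weights $q_{t,i}\ge0$ with $\sum_iq_{t,i}=1$. It then takes a gradient step on $\frac12\sum_iq_{t,i}(f(x_i)-y_i)^2$ with learning rate $\eta$. ERM is the choice $q_{t,i}=1/n$. With $Q_t=\operatorname{diag}(q_{t,1},\dots,q_{t,n})$, define
$$r_t=f_t(X)-Y,\qquad v_t=\eta Q_tr_t,\qquad s_t=\sum_{j<t}\|v_j\|_1 .$$
These are the residual, the step coefficients, and the total size of the steps so far. By (2), the update is
$$a_{t+1}=a_t-\sum_iv_{t,i}\,\phi_t(x_i),\qquad u_{t+1}=u_t-\sum_iv_{t,i}\,\nabla_u\langle a_t,\phi(x_i;u_t)\rangle .\tag{3}$$

**Assumption 2.** *There are a constant $q>0$ and an integer $T\ge0$ such that $q_{t,i}\ge q$ for all $i$ and all $t\ge T$.*

UO assumes that the weights converge to limits with minimum $q^*>0$, which gives Assumption 2 with $q=q^*/2$. Their proof fixes the time by which the weights have settled before choosing the width. We treat $q$ and $T$ in the same way in Section 3, and remove all dependence on them in Section 4.

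## 3 THE COMMON LIMIT OF REWEIGHTING ALGORITHMS

We will show that every reweighting algorithm ends near the function
$$f^*(x)=f_0+k(x)^\top K^{-1}(Y-f_0\mathbf 1),\tag{4}$$
which does not involve the weights. The proofs are collected in Appendix A.

### 3.1 Linear models

To see the idea, freeze $u$ at $u_0$. Then (3) gives $f_{t+1}(x)=f_t(x)-k(x)^\top v_t$. If $\alpha=\sum_tv_t$ converges, the model tends to $f_0-k(x)^\top\alpha$. If this limit fits the data, then $K\alpha=f_0\mathbf 1-Y$, so the limit is $f^*$.

We need a bound on $\sum_t\|v_t\|_1$ that survives small errors in each step. Given $K$, $\eta$ and a weight sequence, define a *budget of size $A$* to be a sequence of seminorms $V_t$ on $\mathbb R^n$ such that, for all $t$ and $r$,
$$V_t(r)\le A\|r\|_\infty\qquad\text{and}\qquad V_{t+1}(r-\eta KQ_tr)+\|\eta Q_tr\|_1\le V_t(r).\tag{5}$$
Each step of the linear model lowers the budget by at least the size of that step.

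**Lemma 1.** *Suppose that $\lambda I\preceq K\preceq\Lambda I$, $0<\eta\le1/\Lambda$, and Assumption 2 holds. Then there is a budget of size*
$$A=\sqrt{n\Lambda/\lambda}\,\Big(\frac1{\lambda q}+\frac T\Lambda\Big).$$

The budget is a multiple of $\|K^{-1/2}r\|$, which in the linear model is the distance from the parameters to those of $f^*$.

### 3.2 One step of a wide network

Now let $u$ move. We need three properties of the initialization. Let $U=\{u:\|u-u_0\|<1\}$.

**Lemma 2.** *For every $\delta>0$ there is $M>0$ such that, for all sufficiently large $m$, the following hold with probability at least $1-\delta$:*

*(i) $\|r_0\|_\infty\le M$.*

*(ii) $\lambda I\preceq K\preceq\Lambda I$.*

*(iii) For every $x\in\mathcal B$, the map $u\mapsto\phi(x;u)$ has norm at most $M$ and is $(M/\sqrt m)$-Lipschitz on $U$.*

From here on the argument is deterministic. Property (iii) is used twice. It makes the step in $u$ of order $m^{-1/2}$, and it makes the resulting change in the features smaller by another factor $m^{-1/2}$. This is the source of the rate $1/m$.

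**Lemma 3.** *Assume (iii). Let $S>0$, $m>(MS)^4$ and $\varepsilon=3M^4S^2/m$. If $s_{t+1}\le S$, then for all $x\in\mathcal B$,*
$$\big|f_{t+1}(x)-f_t(x)+k(x)^\top v_t\big|\le\varepsilon\|v_t\|_1 .\tag{6}$$

### 3.3 The whole training run

The error in (6) is proportional to the size of the step. For large $m$ it cancels at most half of the decrease in the budget, so the reasoning of Section 3.1 still applies.

**Proposition 4.** *Assume (i)–(iii). Suppose that $\eta>0$, that there is a budget of size $A$, and that $\sum_tq_{t,i}=\infty$ for every $i$. Put $S=2AM$ and $\varepsilon=3M^4S^2/m$. If $m>(MS)^4$ and $2A\varepsilon\le1$, then $\sum_t\|v_t\|_1\le S$, and $f_t$ converges uniformly on $\mathcal B$ to a function $f_\infty$ with*
$$f_\infty(X)=Y,\qquad \sup_{x\in\mathcal B}|f_\infty(x)-f^*(x)|\le\varepsilon S\,(1+nM^2/\lambda).$$

Applying this to the reweighted run and to the ERM run gives the main theorem.

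**Theorem 5.** *Under Assumptions 1 and 2, for every $\delta>0$ there are $C$ and $m_0$ such that, for each $m\ge m_0$, the following holds with probability at least $1-\delta$. For every $0<\eta\le(\lambda^{\min}+\lambda^{\max})^{-1}$, the reweighted network $f_t$ and the ERM network $f_t^{\rm ERM}$, started from the same initialization, both converge to interpolators, and*
$$\sup_{x\in\mathcal B}\ \lim_{t\to\infty}\big|f_t(x)-f_t^{\rm ERM}(x)\big|\le C/m .$$

This contains Theorem 6 of UO. Their hypothesis that the initial gradients are linearly independent is not needed separately, since it follows from (ii).

The approximation theorem of UO (their Theorem 5), on which the earlier proof rests, now follows in a few lines.

**Corollary 6.** *In Theorem 5, let $f_t^{\rm lin}$ be the linearization of the network at initialization, trained with the same weights as $f_t$. On the same event, after enlarging $C$, we have $|f_t(x)-f_t^{\rm lin}(x)|\le C/m$ for all $t$ and all $x\in\mathcal B$.*

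## 4 DO THE WEIGHTS NEED TO SETTLE?

An algorithm such as Group DRO computes its weights from the current model. Even if the weights converge in every run, the time they need could depend on the width and on the initialization. Constants that depend on this time would then give no rate in $m$. It turns out that the time is irrelevant, because a single budget works for all weights.

**Lemma 7.** *Suppose that $\lambda I\preceq K\preceq\Lambda I$ and $0<\eta\le1/\Lambda$. Then every weight sequence has a budget whose size depends only on $n$, $\lambda$ and $\Lambda$.*

**Theorem 8.** *Under Assumption 1, the conclusion of Theorem 5 holds simultaneously for all weight sequences with $\sum_tq_{t,i}=\infty$ for every $i$. The constants $C$ and $m_0$ depend only on $\delta$, the training set, $L$, $\sigma$ and $\beta$.*

So the theorem of UO holds even if its assumption on the weights is imposed only run by run, with no uniformity. Theorem 8 also covers minibatch gradient descent in any order that visits each sample infinitely often. The price is that our bound on the budget in Lemma 7 grows very quickly with $n$.

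## 5 CONCLUSION

We gave a short proof that reweighting and ERM lead a wide network to nearly the same interpolator. Each step is almost a kernel step, and the steps have bounded total size, so the training labels determine the final predictor up to $O(1/m)$. The forward-pass argument relies on the zero output weights assumed in the original theorem. We make no claim about a Gaussian output layer, and we have not revisited the separate results of UO on regularization.

## REFERENCES

Anonymous. Understanding overfitting in reweighting algorithms for worst-group performance. Manuscript under double-blind review, n.d.

J. Byrd and Z. C. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

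W. E, C. Ma, and L. Wu. A comparative analysis of the optimization and generalization property of two-layer neural network and random feature models under gradient descent dynamics. arXiv:1904.04326, 2019.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021. arXiv:2101.09612.

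S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

D. Reem and Y. Censor. On the boundedness of infinite products of relaxed projections: Perturbations resilience and dynamic string-averaging. arXiv:2607.25797, 2026.

D. A. Roberts, S. Yaida, and B. Hanin. The principles of deep learning theory. arXiv:2106.10165, 2021.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization. *ICLR*, 2020.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

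R. Zhai, C. Dan, Z. Kolter, and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023. arXiv:2201.12293.

## A PROOFS

### A.1 Proof of Lemma 1

Take
$$V_t(r)=c_t\|K^{-1/2}r\|,\qquad c_t=\sqrt\Lambda\,\Big(\frac1{\lambda q}+\eta\max\{T-t,0\}\Big).$$
The first part of (5) follows from $\|K^{-1/2}r\|\le\sqrt{n/\lambda}\,\|r\|_\infty$ and $\eta\le1/\Lambda$.

For the second part, let $z=K^{-1/2}r$. The weights sum to one, so $\|\eta Q_tr\|_1\le\eta\|r\|\le\eta\sqrt\Lambda\|z\|$. The step $r\mapsto r-\eta KQ_tr$ multiplies $z$ by the symmetric matrix $I-\eta K^{1/2}Q_tK^{1/2}$. Since $0\preceq Q_t\preceq I$, its eigenvalues lie in $[0,1]$. For $t\ge T$ they lie in $[0,1-\eta\lambda q]$.

Thus the budget falls by at least $(c_t-c_{t+1})\|z\|$ when $t<T$, and by at least $c_t\eta\lambda q\|z\|$ when $t\ge T$. Both quantities equal $\eta\sqrt\Lambda\|z\|$. ∎

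### A.2 Proof of Lemma 2

(i) The law of $r_0=f_0\mathbf 1-Y$ does not depend on $m$. So (i) has probability at least $1-\delta/2$ once $M$ is large. We show that (ii) and (iii) have probability tending to one.

(ii) This is the usual layerwise law of large numbers (cf. Daniely et al., 2016). Let $G^l$ be the Gram matrix of $\phi^l(x_1),\dots,\phi^l(x_n)$ at initialization. By (1),
$$G^{l+1}=\frac1m\sum_{j=1}^m\sigma(z_j)\sigma(z_j)^\top+\beta^2\mathbf 1\mathbf 1^\top,$$
where, given the earlier layers, the $z_j$ are independent with law $\mathcal N(0,G^l)$. The conditional mean is $\Psi(G^l)$. Since $\sigma$ grows at most linearly, each entry has conditional variance $O((1+\|G^l\|)^2/m)$. The map $\Psi$ is continuous, by dominated convergence after writing $z=G^{1/2}\xi$ with $\xi$ standard Gaussian. Chebyshev's inequality and induction on $l$ now give $G^l\to\Psi^l(G^0)$ in probability. In particular $K=G^L\to\Theta$, and $\|K-\Theta\|\le\lambda^{\min}/2$ implies (ii).

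(iii) A $p\times p'$ matrix of independent standard Gaussians has norm at most $\sqrt p+\sqrt{p'}+\tau$ with probability at least $1-2e^{-\tau^2/2}$, for every $\tau\ge0$ (Vershynin, 2010, Corollary 5.35). Take $\tau=\sqrt m$ and $m\ge d$. With probability at least $1-2Le^{-m/2}$, all hidden layers satisfy $\|Z^l\|\le4\sqrt m$ initially, and hence $\|Z^l\|\le5\sqrt m$ throughout $U$.

Let $\kappa$ be the Lipschitz constant of $\sigma$. For $u,\tilde u\in U$ and $x\in\mathcal B$, (1) gives
$$\|\phi^{l+1}\|\le|\beta|+|\sigma(0)|+5\kappa\|\phi^l\|,\qquad
\|\phi^{l+1}-\tilde\phi^{l+1}\|\le5\kappa\|\phi^l-\tilde\phi^l\|+\frac{\kappa\|\phi^l\|}{\sqrt m}\|u-\tilde u\| .$$
Since $\|\phi^0\|\le1+|\beta|$ and $\phi^0=\tilde\phi^0$, applying these inequalities $L$ times proves (iii), with a constant depending only on $L$, $\sigma$ and $\beta$. ∎

### A.3 Proof of Lemma 3

Suppose that $j\le t$ and $u_0,\dots,u_j\in U$. The gradient of a Lipschitz function is bounded by its Lipschitz constant, so (3) and (iii) give
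$$\|a_j\|,\ \|a_{j+1}\|\le Ms_{j+1}\le MS,\qquad \|u_{j+1}-u_j\|\le\frac{M^2S}{\sqrt m}\|v_j\|_1 .$$
The same bounds hold at earlier indices, so $\|u_{j+1}-u_0\|\le M^2S^2/\sqrt m<1$. By induction, $u_0,\dots,u_{t+1}\in U$ and these bounds hold for all $j\le t$. A second use of (iii) yields, for all $x\in\mathcal B$,
$$\|\phi_{t+1}(x)-\phi_t(x)\|\le\frac{M^3S}{m}\|v_t\|_1,\qquad \|\phi_t(x)-\phi_0(x)\|\le\frac{M^3S^2}{m}.$$
By (2) and (3),
$$f_{t+1}(x)-f_t(x)=-\sum_iv_{t,i}\langle\phi_t(x_i),\phi_t(x)\rangle+\langle a_{t+1},\phi_{t+1}(x)-\phi_t(x)\rangle .$$
Each inner product in the sum is within $2M^4S^2/m$ of $k(x)_i$. The last term has absolute value at most $M^4S^2\|v_t\|_1/m$. This proves (6). ∎

### A.4 Proof of Proposition 4

We first show by induction that
$$s_t+2V_t(r_t)\le S\qquad\text{for all }t.\tag{7}$$
For $t=0$ this follows from (i) and (5). Suppose that it holds at time $t$. By (5), $\|v_t\|_1\le V_t(r_t)$, so $s_{t+1}\le S$ and Lemma 3 applies. At the training points it gives
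$$r_{t+1}=r_t-Kv_t+e_t,\qquad\|e_t\|_\infty\le\varepsilon\|v_t\|_1 .\tag{8}$$
By the triangle inequality and (5),
$$V_{t+1}(r_{t+1})\le V_t(r_t)-\|v_t\|_1+A\varepsilon\|v_t\|_1\le V_t(r_t)-\tfrac12\|v_t\|_1 .$$
This proves (7) at time $t+1$.

Hence $\sum_t\|v_t\|_1\le S$, and (6) holds for every $t$. Let $\alpha=\sum_tv_t$. Summing (6) and using $\|k(x)\|_\infty\le M^2$ shows that $f_t$ converges uniformly on $\mathcal B$, and that its limit satisfies
$$|f_\infty(x)-f_0+k(x)^\top\alpha|\le\varepsilon S .\tag{9}$$
In particular each $r_{t,i}$ converges. Its limit is zero, because $\sum_t\eta q_{t,i}|r_{t,i}|\le S$ while $\sum_tq_{t,i}=\infty$. So $f_\infty(X)=Y$, and (9) at the training points reads $\|Y-f_0\mathbf 1+K\alpha\|_\infty\le\varepsilon S$. Finally, by (4),
$$f_\infty(x)-f^*(x)=\big(f_\infty(x)-f_0+k(x)^\top\alpha\big)-k(x)^\top K^{-1}\big(Y-f_0\mathbf 1+K\alpha\big).$$
Since $\|K^{-1}k(x)\|_1\le nM^2/\lambda$, the stated bound follows. ∎

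### A.5 Proof of Theorem 5

Work on the event of Lemma 2. Necessarily $q\le1/n$, so ERM also satisfies Assumption 2. By Lemma 1, both runs have a budget of size $A$, with $A$ independent of $m$ and $\eta$. For all large $m$, Proposition 4 shows that both converge to interpolators within $3M^4S^3(1+nM^2/\lambda)/m$ of the same function $f^*$. The triangle inequality finishes the proof. ∎

### A.6 Proof of Corollary 6

Since $a_0=0$, the linearization is the frozen model of Section 3.1. By (8), the difference $\Delta_t=r_t-r_t^{\rm lin}$ satisfies $\Delta_0=0$ and $\Delta_{t+1}=\Delta_t-\eta KQ_t\Delta_t+e_t$. Also $\eta Q_t\Delta_t=v_t-v_t^{\rm lin}$. So (5) gives
$$V_{t+1}(\Delta_{t+1})+\|v_t-v_t^{\rm lin}\|_1\le V_t(\Delta_t)+A\varepsilon\|v_t\|_1 ,$$
and therefore $\sum_t\|v_t-v_t^{\rm lin}\|_1\le A\varepsilon S$. Summing (6) now yields $|f_t(x)-f_t^{\rm lin}(x)|\le\varepsilon S(1+AM^2)$. ∎

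### A.7 Proofs of Lemma 7 and Theorem 8

Let $K_i$ be the $i$-th column of $K$. The linear map $P_ir=r-(r_i/K_{ii})K_i$ fits sample $i$ exactly. Assign this move the cost $|r_i|/K_{ii}$, and let $V(r)$ be the supremum of the total cost over all finite sequences of moves starting at $r$. Defining a norm by a supremum over trajectories is a classical device (Rota & Strang, 1960).

**Reduction to projections.** Let $w_i$ be the $i$-th column of $K^{1/2}$ divided by its norm $\sqrt{K_{ii}}$. In the coordinates $z=K^{-1/2}r$, the move $P_i$ is the orthogonal projection onto $w_i^\perp$. Its cost is the length of the step divided by $\sqrt{K_{ii}}\ge\sqrt\lambda$. The Gram matrix of any subfamily of the $w_i$ is at least $(\lambda/\Lambda)I$. So with $\gamma=\sqrt{n\Lambda/\lambda}$, every nonempty index set $J$ satisfies
$$\|y\|\le\gamma\max_{i\in J}|\langle w_i,y\rangle|\qquad\text{for }y\in\operatorname{span}\{w_i:i\in J\}.\tag{10}$$

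**Length of a path** (cf. Güntürk & Thao, 2019). We claim that a finite path of these projections using at most $p$ distinct indices has length at most $C_p$ times its longest step, where $C_p$ depends only on $p$ and $\gamma$. Take $C_0=0$, and for $p\ge1$ put
$$B=C_{p-1}+1,\qquad\rho=\sqrt{1-(\gamma B)^{-2}},\qquad C_p=\gamma B^2/(1-\rho).$$
Since $C_p\ge C_{p-1}$, it suffices to treat a path whose index set $J$ has exactly $p$ elements. We may assume that the path lies in the span in (10), because the orthogonal component never moves.

Cut the path into consecutive blocks, closing a block as soon as it has used every index in $J$. The first block is complete, and only the last can be incomplete. Consider a block with starting point $y$ and longest step $\mu$. Before its final step it uses at most $p-1$ indices, so by induction its length is at most $B\mu$. Each projection lowers the squared norm by the squared length of the step, so $\mu\le\|y\|$.

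A complete block visits every hyperplane $w_i^\perp$ with $i\in J$. Hence $|\langle w_i,y\rangle|\le B\mu$ for all $i\in J$, and (10) gives $\|y\|\le\gamma B\mu$. The block therefore ends at a point of norm at most $\sqrt{\|y\|^2-\mu^2}\le\rho\|y\|$.

Summing over the blocks, a path starting at $z$ has length at most $B\|z\|/(1-\rho)$. The first block shows that $\|z\|$ is at most $\gamma B$ times the longest step of the path. This proves the claim.

**The budget.** No step is longer than $\|K^{-1/2}r\|$, so the claim gives $V(r)\le(C_n\sqrt n/\lambda)\|r\|_\infty$. The total cost of a fixed sequence of moves is a seminorm in $r$, so the finite supremum $V$ is a seminorm too. Restricting to sequences that begin with $P_i$ shows that
$$V(P_ir)+|r_i|/K_{ii}\le V(r).$$
Put $\pi_i=\eta q_{t,i}K_{ii}\ge0$. Then $\sum_i\pi_i\le\eta\Lambda\le1$ and
$$r-\eta KQ_tr=\Big(1-\sum_i\pi_i\Big)r+\sum_i\pi_iP_ir .$$
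By convexity,
$$V(r-\eta KQ_tr)\le V(r)-\sum_i\pi_i|r_i|/K_{ii}=V(r)-\|\eta Q_tr\|_1 .$$
So $V_t=V$ is a budget of size $C_n\sqrt n/\lambda$, which proves Lemma 7.

For Theorem 8, apply Proposition 4 to both runs as in A.5, with this budget. The event of Lemma 2 and the size of the budget do not depend on the weights, and Proposition 4 is deterministic. The conclusion therefore holds for all admissible weight sequences at once, however they are generated. ∎

## B A COMPARISON WITH THE EARLIER PROOF

The proof of Theorem 6 in UO occupies their Appendices B.1–B.5, displays (18)–(91). The table shows what becomes of each part in our proof of Theorem 5.

| Part of the proof in UO | Here |
|---|---|
| Convergence for linear models, with static and then dynamic weights, (18)–(35) | One eigenvalue bound (Lemma 1) |
| Limit of the initial kernel, (36)–(39), using Jacot et al. (2018) | Proved directly for equal widths (Lemma 2(ii)) |
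| Forward and backward estimates for the Jacobian, (80)–(88) | Two forward inequalities (Lemma 2(iii)) and Lemma 3 |
| Convergence of the network, before and after the weights settle, (40)–(57) | The induction (7) |
| Coupling to the linearization on training and test points, each in two phases, (58)–(79) | Not needed; we sum (6) |
| Triangle inequality, (89)–(91) | Triangle inequality through $f^*$ |

Three choices account for the difference. First, UO measures the residual with the limiting weights, so $Q_t$ must be handled as a perturbation of its limit in each dynamical estimate. The norm $\|K^{-1/2}r\|$ works for all $Q_t$ at once. Second, UO uses the zero output layer to improve a Jacobian estimate, whereas we use it to avoid that estimate. Third, the theorem concerns only the end of training, where the labels determine the sum of the steps up to $O(1/m)$. The individual steps never have to be compared with those of another model.
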